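# Sharp step bounds for approximate sequential convexification in mixed 0-1 semidefinite programming

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how many lift-and-project steps are needed, in the worst case and up to a feasibility tolerance, to convexify the mixed 0-1 semidefinite program (MSDP)

$$
\begin{array}{ll}
\text{minimize} & c^Tx,\\
\text{subject to} & F^l(x)=F^l_0+\sum_{i=1}^n x_iF^l_i\succeq 0,\quad l=1,\dots,r,\\
& x_i\in\{0,1\},\quad i=1,\dots,p,
\end{array}\tag{1}
$$

where $x\in\mathbf R^n$ and the $F^l_i$ are symmetric matrices of order $m_l$. We call each linear matrix inequality (LMI) in (1) a *block*. A linear inequality is a block of order one. Let $K^\circ$ be the feasible set of (1), and let $K$ be its relaxation with $0\le x_i\le1$, $i\le p$. These bounds are not counted as blocks.

Iyengar and Çezik [16] extended the lift-and-project procedure of Balas, Ceria and Cornuéjols [3] to MSDPs. They showed that one step for each index in $J\subseteq\{1,\dots,p\}$, in any order, produces

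$$
P_J(K)=\operatorname{conv}\big(K\cap\{x: x_j\in\{0,1\},\ j\in J\}\big).\tag{2}
$$

This set is described by $2^{|J|}$ copies of the constraints. In particular, $p$ steps produce $\operatorname{conv}(K^\circ)$. The method is also available for convex and conic programs [23, 7, 19]. For the exact hull the number $p$ cannot be lowered, even for polytopes and the semidefinite Lovász-Schrijver operator [8, 11].

We allow a tolerance instead. With $\|\cdot\|$ the spectral norm, define the *range* of block $l$ by

$$
R_l=\max_{s\in\{-1,1\}^p}\Big\|\sum_{i=1}^p s_iF^l_i\Big\|.
$$

It is the largest change in $F^l(x)$ that the binary variables can cause. For tolerances $\varepsilon=(\varepsilon_1,\dots,\varepsilon_r)\in(0,1]^r$, let

$$
K^\circ_\varepsilon=\{x\in\{0,1\}^p\times\mathbf R^{n-p}: F^l(x)\succeq-\varepsilon_lR_lI,\ l=1,\dots,r\},
$$

and put

$$
N(\varepsilon)=\sum_{l=1}^r\min\Big\{\frac{m_l}{\varepsilon_l^2},\ \frac{m_l^{3/2}}{\varepsilon_l}\Big\}.\tag{3}
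$$

A scalar $\varepsilon$ stands for a tolerance common to all blocks. We prove three results.

(a) For every MSDP there is a set $J$ of $O(N(\varepsilon))$ indices with
$$\operatorname{conv}(K^\circ)\subseteq P_J(K)\subseteq\operatorname{conv}(K^\circ_\varepsilon).$$
The bound does not involve $p$ or $n$, and it needs neither a constraint qualification nor boundedness. If $K^\circ_\varepsilon=K^\circ$, these steps give the exact hull.

(b) For all block orders, and all tolerances below an absolute constant, some instance requires $\Omega(N(\varepsilon))$ steps. Thus (3) is the worst-case number of steps up to a constant factor.

(c) When the blocks have a common order and a common tolerance below that constant, the lower bound also holds for the level of the Lasserre hierarchy.

Two special cases of (a) follow readily from earlier rounding theorems. For $r$ linear inequalities, the theorem of Beck and Fiala [4] gives $O(r/\varepsilon)$ steps. Applied to the entries of one LMI of order $m$, it gives only $O(m^3/\varepsilon)$. For one LMI with positive semidefinite $F_1,\dots,F_p$, the higher rank form [5] of the theorem of Marcus, Spielman and Srivastava [21] gives $O(m/\varepsilon^2)$. The lower bound for a single linear inequality follows from Grigoriev's knapsack theorem [13]. Algorithms for integer linear programs with additive constraint violation are studied in [6].

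Our rounding rests on the recent discrepancy theorems of Guo, Fang and Lu [14] and of Akbas and Sra [1, 2], and we claim no new discrepancy method. The new step in (a) is to show that an arbitrary MSDP meets the hypotheses of such a theorem once $O(N(\varepsilon))$ variables are set aside. The lower bounds build on the parity constructions of Grigoriev [12] and Schoenebeck [22].

Section 2 gives the selection procedure and proves (a). Section 3 proves (b) and (c), and closes with the limitations of the results.

## 2 Sequential convexification with a tolerance

We write $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. A block with $R_l=0$ contains no binary variable. It is unaffected by the rounding below and may be left out of (3). We therefore assume that every $R_l$ is positive.

### 2.1 A selection procedure

**Step 0.** Put $\delta=1/51$ and $D^l_i=F^l_i/(\varepsilon_lR_l)$ for $i=1,\dots,p$. Call block $l$ *small* if $m_l\le\varepsilon_l^{-2}$, and *large* otherwise.

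**Step 1.** Let $J_0$ be the set of indices $i\le p$ with

$$
\sum_{l\text{ small}}\sqrt{m_l}\,\|D^l_i\|_F+\sum_{l\text{ large}}\|D^l_i\|_F>\delta.\tag{4}
$$

**Step 2.** For each large block $l$, solve

$$
\begin{array}{ll}
\text{minimize} & \sum_{i=1}^p w_i,\\
\text{subject to} & \sum_{i=1}^p(1-w_i)(D^l_i)^2\preceq\frac{\delta^2}{2}I,\quad w\in[0,1]^p,
\end{array}\tag{5}
$$

and let $J_l=\{i:w_i\ge1/2\}$.

**Step 3.** Let $J$ be the union of $J_0$ and the sets $J_l$. Perform one lift-and-project step for each $j\in J$.

The procedure uses the ranges only through the absolute tolerances $\varepsilon_lR_l$. It does not depend on $c$, on the matrices $F^l_0$, or on the continuous variables. To bound $|J|$ we use Gaussian averaging, as in the usual proof of the little Grothendieck inequality.

**Lemma 1** *Let $D_1,\dots,D_p$ be symmetric matrices of order $m$ with $\|\sum_is_iD_i\|\le\rho$ for all $s\in\{-1,1\}^p$. Then every $Z\succeq0$ with $\operatorname{Tr}Z=1$ satisfies*

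$$
\sum_{i=1}^p\big(\operatorname{Tr}ZD_i^2\big)^{1/2}\le2\rho\sqrt m .
$$

*In particular, $\sum_i\|D_i\|_F\le2\rho m$.*

**Proof:** Let $g,g'$ be independent standard Gaussian vectors in $\mathbf R^m$. If $M$ has singular values $\mu_j$, Jensen's inequality gives

$$
\mathbf E|g^TMg'|=\sqrt{2/\pi}\;\mathbf E\Big(\sum_j\mu_j^2g_j^2\Big)^{1/2}
\ge\sqrt{2/\pi}\,\Big(\sum_j\mu_j^2(\mathbf E|g_j|)^2\Big)^{1/2}=\frac2\pi\|M\|_F .
$$

By a suitable choice of signs, the hypothesis implies $\sum_i|u^TD_iv|\le\rho|u||v|$ for all $u,v$. Take $u=Z^{1/2}g$ and $v=g'$, so that $\mathbf E|u||v|\le\sqrt m$. Taking expectations gives $\sum_i\|Z^{1/2}D_i\|_F\le\frac\pi2\rho\sqrt m$, which proves the first claim. The second is the case $Z=I/m$. ∎

**Lemma 2** *The procedure selects at most $C_0N(\varepsilon)$ indices, where $C_0=42000$. Moreover, every large block satisfies*

$$
\sum_{i\le p,\ i\notin J}(D^l_i)^2\preceq\delta^2I.\tag{6}
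$$

**Proof:** Since $1-w_i>1/2$ for $i\notin J_l$, (6) follows from (5).

Lemma 1 applies to block $l$ with $\rho=1/\varepsilon_l$. Summing the left side of (4) over $i$ gives

$$
|J_0|\le\frac2\delta\Big(\sum_{l\text{ small}}\frac{m_l^{3/2}}{\varepsilon_l}+\sum_{l\text{ large}}\frac{m_l}{\varepsilon_l}\Big)\le102\,N(\varepsilon).
$$

Fix a large block $l$. Put $\tau=2\sqrt{m_l}/\varepsilon_l$ and $\mathcal W=\{w\in[0,1]^p:\sum_iw_i\le2\tau^2/\delta^2\}$. Given $Z\succeq0$ of trace one, let $a_i=(\operatorname{Tr}Z(D^l_i)^2)^{1/2}$, so that $\sum_ia_i\le\tau$. Set $w_i=1$ if $a_i>\delta^2/(2\tau)$, and $w_i=0$ otherwise. Then $w\in\mathcal W$ and

$$
\operatorname{Tr}\Big(Z\sum_i(1-w_i)(D^l_i)^2\Big)=\sum_i(1-w_i)a_i^2\le\frac{\delta^2}2 .
$$

The left side is affine in each of $Z$ and $w$, and both range over compact convex sets. By the minimax theorem, a single $w\in\mathcal W$ satisfies this inequality for every $Z$. That $w$ is feasible for (5). Hence

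$$
|J_l|\le4\tau^2/\delta^2=41616\,m_l/\varepsilon_l^2 .
$$

For a large block, $m_l/\varepsilon_l^2$ is the smaller term in (3). Adding the bounds proves the lemma. ∎

**Remark 1** Small individual coefficients do not make an LMI easy to round. The matrices $e_me_i^T+e_ie_m^T$, $i<m$, have norm $1$ and range $\sqrt{m-1}$, yet every signed sum has norm equal to the full range. Step 2 detects such structure.

### 2.2 Balancing the remaining matrices

We quote two results. The first is Corollary 2.3 of [14], after a linear change of variables.

**Fact 1 (Guo, Fang and Lu)** *Let $\Omega\subset\mathbf R^q$ be a bounded open convex set with $\Omega=-\Omega$, and let $Q$ be a positive definite quadratic form. Suppose a $C^1$ probability density $f$ vanishes outside $\Omega$ and satisfies $\int|\partial_vf|\le Q(v)^{1/2}$ for all $v$. Then any finitely many vectors $v_i$ with $Q(v_i)\le1/9$ admit signs $s_i$ with $\sum_is_iv_i\in\Omega$.*

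The second is Lemma 2.3 of [1].

**Fact 2 (Akbas and Sra)** *Let $\Omega\subseteq\mathbf R^q$ be nonempty, open and convex. Let $W$ be a smooth integrable function on $\Omega$ whose values are positive definite matrices, and put $\Theta_{ij}=(\partial_iW)W^{-1}(\partial_jW)-\partial_i\partial_jW$. Suppose that $\sum_{i,j}z_i^T\Theta_{ij}z_j\ge\sum_iz_i^TWz_i$ on $\Omega$ for all vectors $z_1,\dots,z_q$. Then every vector-valued $C^1$ function $\xi$ with $\int\xi^TW\xi<\infty$ satisfies*

$$
\int\xi^TW\xi-\Big(\int W\xi\Big)^T\Big(\int W\Big)^{-1}\Big(\int W\xi\Big)\le\sum_j\int(\partial_j\xi)^TW(\partial_j\xi).\tag{7}
$$

When the $v_i$ are coordinate vectors, the next lemma is, up to the constant, the variance-Frobenius criterion of Akbas and Sra [2, Theorem 3.4]. Ercan [10] treats matrix and scalar constraints jointly. We need general $v_i$ for the small blocks, so we include a proof. It follows the method of [1, 2].

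**Lemma 3** *Let $A_1,\dots,A_q$ be symmetric matrices with $\sum_jA_j^2\preceq\sigma^2I$, where $\sigma>0$, and write $A(v)=\sum_jv_jA_j$. Any finitely many vectors $v_i\in\mathbf R^q$ with $|v_i|\le1$ and $\|A(v_i)\|_F\le\sigma$ admit signs $s_i$ with $\|\sum_is_iA(v_i)\|\le36\sigma$.*

**Proof:** Scale so that $\sigma=1/10$, and replace $A_j$ by the direct sum $A_j\oplus\sigma e_je_j^T$. It suffices to prove the conclusion for the new matrices. They satisfy $\sum_jA_j^2\preceq\sigma^2I$ and $\|A(v_i)\|_F^2\le2\sigma^2$, and the set $\Omega=\{g:\|A(g)\|<1\}$ is bounded. On $\Omega$ put

$$
X=A(g),\qquad G=(I-X)^{-1},\qquad V=\tfrac12|g|^2-3\log\det(I-X)-3\log\det(I+X).
$$

Let $f$ be the probability density proportional to $e^{-V}$ on $\Omega$ and zero elsewhere, and let $\mathbf E$ denote expectation under $f$. The density is even, so $\mathbf EX=0$. It is $C^2$ on $\mathbf R^q$, because the polynomial $\det(I-X^2)$ vanishes on the boundary of $\Omega$. Both $fG$ and $f\,G\otimes G$ are bounded, because $\det(I-X)G$ is a polynomial.

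We first check that Fact 2 applies to these two weights. Let $B_j=G^{1/2}A_jG^{1/2}$. The Hessian of $V$ satisfies

$$
(V_{ij})\succeq I+3\,(\operatorname{Tr}B_iB_j)_{ij}.\tag{8}
$$

Use $\Theta_{ij}=-W\partial_i(W^{-1}\partial_jW)$ and $\partial_jG=GA_jG$. For $W=fG$ and $W=f\,G\otimes G$ respectively, $W^{-1/2}\Theta_{ij}W^{-1/2}$ equals

$$
V_{ij}I-B_jB_i\qquad\text{and}\qquad V_{ij}I-B_jB_i\otimes I-I\otimes B_jB_i .
$$

Given vectors $y_1,\dots,y_q$, put $T_{abc}=\sum_j(B_j)_{ab}(y_j)_c$. By the Cauchy-Schwarz inequality,

$$
\sum_{i,j}y_i^TB_jB_iy_j=\sum_{a,b,c}T_{abc}T_{acb}\le\sum_{a,b,c}T_{abc}^2=\sum_{i,j}\operatorname{Tr}(B_iB_j)\,y_i^Ty_j .
$$

Summing over the unaffected tensor index gives the same bound for $B_jB_i\otimes I$ and for $I\otimes B_jB_i$. Together with (8), this verifies the hypothesis of Fact 2.

Next we bound $h_1=\|\mathbf EG\|$ and $h_2=\|\mathbf E(G\otimes G)\|$. Apply (7) with $W=fG$ and $\xi=(I-X)u$, where $u$ is a unit eigenvector of $\mathbf EG$ for $h_1$. This gives

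$$
1-1/h_1\le\sigma^2h_1.\tag{9}
$$

Now take $W=f\,G\otimes G$ and $\xi=((I-X)\otimes I)u$, so that $\int W\xi=(I\otimes\mathbf EG)u$. Choose the unit vector $u$ so that this is an eigenvector of $\mathbf E(G\otimes G)$ for $h_2$. Since $G\succeq I/2$, we have $\mathbf E[(I-X)\otimes G]\succeq I/2$. Therefore (7) gives

$$
1/2-h_1^2/h_2\le\sigma^2h_2.\tag{10}
$$

Both inequalities remain valid when all $A_j$ are multiplied by $\theta\in(0,1]$. The function $\det(I-X^2)^3$ and its products with $G$ and $G\otimes G$, extended by zero outside $\|X\|<1$, are bounded and continuous in $X$. By dominated convergence, $h_1$ and $h_2$ are continuous in $\theta\in[0,1]$, and both equal $1$ at $\theta=0$. Inequality (9) excludes $h_1=1.1$, so $h_1<1.1$ for all $\theta$. Then (10) excludes $h_2=3$, so $h_2<3$.

Finally, $\int\partial_v^2f=0$ implies $\mathbf E(\partial_vV)^2=\mathbf E\,\partial_v^2V$. Since $f$ is even and $\operatorname{Tr}(GAGA)=\operatorname{vec}(A)^T(G\otimes G)\operatorname{vec}(A)$ for symmetric $A$,

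$$
\Big(\int|\partial_vf|\Big)^2\le\mathbf E\,\partial_v^2V=|v|^2+6\,\mathbf E\operatorname{Tr}\big(GA(v)GA(v)\big)\le|v|^2+18\|A(v)\|_F^2 .
$$

Call the right side $Q(v)$. Then $Q(v_i)\le1.36$, so $Q(v_i/3.6)<1/9$. Fact 1 gives signs with $\|\sum_is_iA(v_i)\|<3.6=36\sigma$. ∎

Let $\bar J=\{1,\dots,p\}\setminus J$, and let $D_i$ be the block diagonal matrix with blocks $D^1_i,\dots,D^r_i$.

**Lemma 4** *Every $S\subseteq\bar J$ admits signs $s_i$ with $\|\sum_{i\in S}s_iD_i\|\le1$.*

**Proof:** We apply Lemma 3 with $\sigma=\sqrt2\,\delta$. The family $(A_j)$ consists of block diagonal matrices of two kinds.

(i) For each $i\in S$, take $\sqrt2\,D_i$ with its small blocks replaced by zero.

(ii) For each small block $l$, take the matrices $\sigma E/\sqrt{m_l}$ supported on that block. Here $E$ runs through the orthonormal basis $e_ae_a^T$, $(e_ae_b^T+e_be_a^T)/\sqrt2$, $a<b$, of the symmetric matrices of order $m_l$.

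On the large blocks $\sum_jA_j^2\preceq\sigma^2I$ by (6). The same holds on the small blocks, since $\sum_EE^2=\frac{m_l+1}2I\preceq m_lI$.

Write $D_i=A(v_i)$ by giving coefficient $1/\sqrt2$ to its own matrix of kind (i) and expanding its small blocks in the matrices of kind (ii). Since (4) fails for $i$,

$$
|v_i|^2=\frac12+\frac1{2\delta^2}\sum_{l\text{ small}}m_l\|D^l_i\|_F^2\le1,\qquad\|D_i\|_F\le\delta\le\sigma .
$$

Lemma 3 gives a signed sum of norm at most $36\sqrt2/51<1$. ∎

### 2.3 The convexification theorem

We pass from signs to convex combinations by the binary rounding scheme of Lovász, Spencer and Vesztergombi [20], with a random sign in each round.

**Theorem 1** *For every MSDP (1) and every $\varepsilon\in(0,1]^r$, the set $J$ selected in Section 2.1 satisfies $|J|\le\min\{p,\,C_0N(\varepsilon)\}$ and*

$$
\operatorname{conv}(K^\circ)\subseteq P_J(K)\subseteq\operatorname{conv}(K^\circ_\varepsilon).\tag{11}
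$$

**Proof:** The size bound is Lemma 2, and the first inclusion follows from (2). For the second, it suffices to consider $x\in K$ with $x_j\in\{0,1\}$ for $j\in J$. We construct a random vector $z$ that is binary on $\bar J$, agrees with $x$ elsewhere, and satisfies

$$
\mathbf Ez=x,\qquad\Big\|\sum_{i\in\bar J}(z_i-x_i)D_i\Big\|\le1\ \text{ at every outcome}.\tag{12}
$$

Then $F^l(z)\succeq F^l(x)-\varepsilon_lR_lI\succeq-\varepsilon_lR_lI$ for all $l$, and so $x\in\operatorname{conv}(K^\circ_\varepsilon)$.

The construction uses only that $0\le x_i\le1$ on $\bar J$. Suppose first that these coordinates are multiples of $2^{-k}$. Start from $z=x$ and perform the following round for $j=k,k-1,\dots,1$. Let $S=\{i\in\bar J:2^jz_i\text{ is odd}\}$, and take the signs $s_i$ of Lemma 4. Draw one uniform random sign $\zeta$, and add $\zeta2^{-j}s_i$ to $z_i$ for each $i\in S$.

After this round the coordinates in $\bar J$ are multiples of $2^{-(j-1)}$ in $[0,1]$. The mean is unchanged, and $\sum_{i\in\bar J}z_iD_i$ has moved by at most $2^{-j}$ in norm. Summing over $j$ gives (12).

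For general $x$, approximate the coordinates in $\bar J$ by dyadic numbers in $[0,1]$. The resulting distributions on the finite set $\{0,1\}^{\bar J}$ have a convergent subsequence, and its limit satisfies (12). ∎

A single ordering of the variables serves all common tolerances at once.

**Corollary 1** *Every MSDP has an ordering $j_1,\dots,j_p$ of its binary variables such that $J=\{j_1,\dots,j_k\}$ satisfies (11) whenever $\varepsilon\in(0,1]$ and $8C_0N(\varepsilon)\le k\le p$. For one LMI of order $m$, the tolerance reached after $k$ steps is*

$$
O\Big(\min\Big\{\sqrt{m/k},\ m^{3/2}/k\Big\}\Big).
$$

**Proof:** List the sets selected for the tolerances $1,\frac12,\frac14,\dots$ without repeating an index, and append any remaining indices. Given $\varepsilon$, choose $j\ge0$ with $\varepsilon/2<2^{-j}\le\varepsilon$. Halving the tolerance multiplies $N$ by a factor between $2$ and $4$. The set selected for $2^{-j}$ therefore lies among the first $2C_0N(2^{-j})\le8C_0N(\varepsilon)$ indices. Since $P_J(K)$ shrinks as $J$ grows, the first claim follows.

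For the second, solve $8C_0N(\varepsilon)=k$ for $\varepsilon$. If the solution exceeds $1$, note that $K\subseteq\operatorname{conv}(K^\circ_1)$, because no rounding changes $F^l$ by more than $R_l$. ∎

In two situations the conclusion concerns the original feasible set.

**Corollary 2** *Let $J$ be as in Theorem 1.*

*(a) If $K^\circ_\varepsilon=K^\circ$, then $P_J(K)=\operatorname{conv}(K^\circ)$. This holds when $p=n$ and each infeasible 0-1 point has $\lambda_{\min}(F^l(x))<-\varepsilon_lR_l$ for some $l$.*

*(b) Suppose the tolerance $\varepsilon$ is common and (1) has a finite value. Suppose also that some $u\in\mathbf R^n$ with $u_1=\dots=u_p=0$ satisfies $\sum_iu_iF^l_i\succeq R_lI$ for every block of (1). Then*

$$
0\le\inf_{K^\circ}c^Tx-\inf_{P_J(K)}c^Tx\le\varepsilon\,c^Tu .
$$

**Proof:** Part (a) is immediate from (11). In part (b), $K^\circ_\varepsilon+\varepsilon u\subseteq K^\circ$, so $P_J(K)+\varepsilon u\subseteq\operatorname{conv}(K^\circ)$. ∎

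## 3 Lower bounds

All instances in this section are pure, i.e. $p=n$. Polynomials are regarded as functions on the 0-1 cube.

### 3.1 Moment liftings

We use the hierarchy of Lasserre [17] with matrix localizing constraints [15]. Let $\mathrm{Las}_k(K)$ be the set of points $(L(x_1),\dots,L(x_p))$, where $L$ is a linear functional on polynomials of degree at most $2k+2$ such that

$$
L(1)=1,\qquad L(\varphi^2)\ge0\ \text{ whenever }\deg\varphi\le k+1,\tag{13}
$$

and $L(\psi^TF^l\psi)\ge0$ for every block $l$ and every vector $\psi$ of polynomials of degree at most $k$. For linear constraints this relaxation is at least as tight as level $k$ of the Sherali-Adams and Lovász-Schrijver hierarchies [18]. We need only the following standard inclusion.

**Lemma 5** *If $|J|\le k$, then $\mathrm{Las}_k(K)\subseteq P_J(K)$.*

**Proof:** For $z\in\{0,1\}^J$, let $\varphi_z$ be the indicator of $x_J=z$. Put $\lambda_z=L(\varphi_z)$ and $y^z_i=L(\varphi_zx_i)$. The functions $\varphi_zx_i$ and $\varphi_z(1-x_i)$ equal their own squares, so $0\le y^z_i\le\lambda_z$. Taking $\psi=\varphi_zu$ with $u$ constant gives $\lambda_zF^l_0+\sum_iy^z_iF^l_i\succeq0$.

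If $\lambda_z>0$, then $y^z/\lambda_z$ lies in $K$ and equals $z$ on $J$. If $\lambda_z=0$, then $y^z=0$. Since $\sum_z\lambda_z=1$ and $\sum_zy^z_i=L(x_i)$, the result follows from (2). ∎

### 3.2 A system of parity constraints

We need $d$ linear equations of size $O(t)$ such that every 0-1 point violates many of them, although level $dt$ detects no violation. We start from the usual random parity system.

**Lemma 6** *Let $\gamma=10^{-8}$. For every $d\ge1$ there is a system of $d$ linear equations modulo $2$, each with at most five variables, such that*

*(a) every assignment violates at least $\gamma d$ equations;*

*(b) for every set $E$ of at most $\gamma d$ equations, at least $|E|$ variables occur in an odd number of the equations of $E$.*

**Proof:** If $d<40$, take $d$ copies of $0\equiv1$. Otherwise use $d'=\lfloor d/20\rfloor\ge d/40$ variables. Fill five slots in each equation with independent uniform variables, and choose independent uniform right-hand sides.

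By Hoeffding's inequality, some assignment violates fewer than $d/4$ equations with probability at most $2^{d'}e^{-d/8}<1/2$.

If (b) fails for a set of $j$ equations, fewer than $j$ variables fill exactly one of its $5j$ slots. Then at most $3j$ distinct variables appear, so at least $2j$ slots repeat an earlier slot. This happens for some set of size $j\le\gamma d$ with probability at most

$$
\binom dj2^{5j}(5j/d')^{2j}\le(4\cdot10^6\,j/d)^j\le4^{-j}.
$$

These bounds sum over $j\ge1$ to at most $1/3$, so a suitable system exists. ∎

We now split each variable into copies and spread each equation over an expander graph. Both devices are familiar from proof complexity. The functional in the proof is that of [12, 22].

**Lemma 7** *There is an absolute constant $\Lambda\ge1$ with the following property. For all integers $d,t\ge1$ there are homogeneous integer linear forms $a_1(x),\dots,a_d(x)$ in binary variables such that*

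*(a) the coefficient vector of each form has $\ell_1$-norm at most $\Lambda t$;*

*(b) at every 0-1 point with $x_1=1$, at least $\gamma d$ of the forms are nonzero;*

*(c) some functional $L$ satisfies (13) with $k=dt$, has $L(x_1)=1$, and has $L(a_e\varphi)=0$ for all $e$ and all $\varphi$ of degree at most $2k$.*

**Proof:** There is a constant $\Delta$ such that, on any number of vertices, some loopless multigraph of maximum degree at most $\Delta$ has the following property: every cut contains at least as many edges as its smaller side has vertices. To obtain one, repeat each edge of the expanders in [9, Lemma 2.1] a constant number of times. Put $T=\lceil48(\Delta+1)/\gamma\rceil\,t$.

*The forms.* Take the system of Lemma 6, with right-hand sides $b_e\in\{0,1\}$, and make $T$ copies of each of its variables. For each equation $e$, take such a graph on a separate set $V_e$ of $5T$ vertices. Attach the copies of the variables of $e$ to distinct vertices of $V_e$.

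Introduce a binary variable $y_u$ for every copy and every edge. For a vertex $v$, let $U_v$ consist of its incident edges and its attached copy, if any, so that $|U_v|\le\Delta+1$. Put $b_v=b_e$ at one vertex of $V_e$ and $b_v=0$ at the others. With further binary variables $x_1$ and $z_{v,j}$, define

$$
a_e=\sum_{v\in V_e}\Big(b_vx_1+\sum_{u\in U_v}y_u-2\sum_{j=1}^{\Delta+1}z_{v,j}\Big).
$$

The $\ell_1$-norm is at most $1+15T(\Delta+1)$, which proves (a).

Given a 0-1 point with $x_1=1$, assign to each original variable the parity of the sum of its copies. Each edge is counted twice, so $a_e$ is odd exactly when this assignment violates equation $e$. Thus (b) follows from Lemma 6(a).

*Expansion.* For a set $S$ of vertices, let $\partial S$ be the symmetric difference of the sets $U_v$, $v\in S$. We claim that

$$
|S|\le\gamma dT\quad\Longrightarrow\quad|S|\le6|\partial S|.\tag{14}
$$

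Let $E=\{e:|S\cap V_e|>5T/2\}$, so that $|E|\le\gamma d$. Put $S'=\bigcup_{e\in E}V_e$ and $\eta=|S\triangle S'|$. By the cut property, $\partial S$ contains at least $\eta$ edges. By Lemma 6(b), $\partial S'$ contains at least $T|E|$ copies. Each vertex carries at most one copy, so $\partial S$ contains at least $T|E|-\eta$ copies. Hence $|\partial S|\ge\max\{\eta,T|E|\}$, while $|S|\le5T|E|+\eta$. This proves (14).

*The functional.* Put $w=(2k+2)(\Delta+1)$, so that $12w\le\gamma dT$. Call a set $U$ with $|U|\le w$ *derivable* if $U=\partial S$ for some $S$ with $|S|\le6w$. This $S$ is unique, by (14) applied to the symmetric difference of two candidates. For $\chi_U=\prod_{u\in U}(1-2y_u)$ and $|U|\le w$, define

$$
L_0(\chi_U)=\begin{cases}\prod_{v\in S}(-1)^{b_v},&U=\partial S\text{ derivable},\\0,&\text{otherwise.}\end{cases}
$$

Suppose $U=\partial S$ and $U'=\partial S'$ are derivable and $|U\triangle U'|\le w$. Then (14) gives $|S\triangle S'|\le6w$. So $U\triangle U'$ is derivable and

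$$
L_0(\chi_U\chi_{U'})=L_0(\chi_U)L_0(\chi_{U'}).\tag{15}
$$

It follows that "$U\triangle U'$ is derivable" is an equivalence relation on sets of size at most $w/2$. The matrix with entries $L_0(\chi_U\chi_{U'})$ is block diagonal with respect to its classes. Within the class of $U_0$ the entries are $L_0(\chi_{U\triangle U_0})L_0(\chi_{U'\triangle U_0})$, so each block is positive semidefinite. Hence $L_0(1)=1$, and $L_0(\varphi^2)\ge0$ whenever $\deg\varphi\le w/2$.

Let $n_v=b_v+\sum_{u\in U_v}y_u$, and let $\pi_v=\frac12(1-(-1)^{b_v}\chi_{U_v})$ be its residue modulo $2$. The set $U_v=\partial\{v\}$ is derivable. So a set $U$ with $|U|\le w-\Delta-1$ is derivable if and only if $U\triangle U_v$ is. By (15), $L_0(\pi_v\chi_U)=0$ for every such $U$.

Now substitute $1$ for $x_1$, and substitute the indicator of $n_v\ge2j$ for $z_{v,j}$. This substitution respects sums and products of functions on the cube, and multiplies degrees by at most $\Delta+1$. It turns $a_e$ into $\sum_{v\in V_e}\pi_v$. Its composition with $L_0$ is the functional required in (c). ∎

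### 3.3 Optimality of the step bound

**Theorem 2** *There are absolute constants $\varepsilon_*,c_0>0$ for which the following hold.*

*(a) Let $m,r\ge1$ and $\varepsilon\in(0,\varepsilon_*]$. There are a pure instance with $r$ blocks of order $m$ and $0\in K^\circ$, and an integer $k\ge c_0N(\varepsilon)$, such that $\mathrm{Las}_k(K)\not\subseteq\operatorname{conv}(K^\circ_\varepsilon)$.*

*(b) Let $m_1,\dots,m_r\ge1$ and $\varepsilon\in(0,\varepsilon_*]^r$. There is a pure instance with these block orders and $0\in K^\circ$ such that $P_J(K)\not\subseteq\operatorname{conv}(K^\circ_\varepsilon)$ for every $J$ with $|J|\le c_0N(\varepsilon)$.*

**Proof:** Put $\varepsilon_*=\sqrt\gamma/(2\Lambda)$ and $c_0=\varepsilon_*^2/12$.

For (a), let $\kappa=\varepsilon_*/\varepsilon\ge1$. We choose $d$ and $t$ below and set $k=dt$. Every entry of every block will be zero or one of the forms of Lemma 7. Consequently $0\in K^\circ$, and Lemma 7(c) supplies a point $\hat x\in\mathrm{Las}_k(K)$ with $\hat x_1=1$ and $a_e(\hat x)=0$ for all $e$. It remains to separate $\hat x$ from $K^\circ_\varepsilon$ and to bound $k$.

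First let $m=1$. Take $d=r$, $t=\lfloor\kappa\rfloor$ and $F^l=a_l$. Then $\varepsilon R_l\le\varepsilon\Lambda t<1$, so all the forms are nonnegative integers on $K^\circ_\varepsilon$. By Lemma 7(b), the inequality $\sum_la_l(x)\ge x_1$ is valid for $K^\circ_\varepsilon$. It fails at $\hat x$, and $k\ge r\kappa/2\ge c_0N(\varepsilon)$.

Now let $m\ge2$. Take

$$
\beta=\lfloor m/2\rfloor,\qquad\alpha=\min\{\beta,\lfloor\kappa^2\rfloor\},\qquad t=\lfloor\kappa/\sqrt\alpha\rfloor,\qquad d=r\alpha\beta .
$$

Arrange the $d$ forms as the entries of $r$ matrices $M^l(x)$ of size $\alpha\times\beta$. Let

$$
F^l(x)=\begin{pmatrix}0&M^l(x)\\M^l(x)^T&0\end{pmatrix},
$$

padded with zeros to order $m$. Its smallest eigenvalue is $-\|M^l(x)\|$. Bounding the spectral norm of a change in $M^l$ by its Frobenius norm gives

$$
\varepsilon R_l\le\varepsilon\Lambda t\sqrt{\alpha\beta}\le\varepsilon_*\Lambda\sqrt\beta=\tfrac12\sqrt{\gamma\beta}.
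$$

At a 0-1 point with $x_1=1$, some $M^l(x)$ has at least $\gamma\alpha\beta$ nonzero integer entries. Its rank is at most $\alpha$, so $\|M^l(x)\|\ge\sqrt{\gamma\beta}>\varepsilon R_l$. Thus $x_1=0$ on $K^\circ_\varepsilon$, whereas $\hat x_1=1$.

Finally, $\beta\ge m/3$ and $\sqrt\alpha\ge\frac{\varepsilon_*}2\min\{\sqrt m,1/\varepsilon\}$. Therefore

$$
k=r\alpha\beta t\ge\tfrac12r\beta\kappa\sqrt\alpha\ge\frac{\varepsilon_*^2}{12}\,\frac{rm}{\varepsilon}\min\{\sqrt m,1/\varepsilon\}=c_0N(\varepsilon).
$$

For (b), apply (a) with one block to each pair $(m_l,\varepsilon_l)$. This gives instances with levels $k_l$ and points $\hat x^l$, where $\sum_lk_l\ge c_0N(\varepsilon)$. Form their Cartesian product, on disjoint sets of variables. If $|J|\le c_0N(\varepsilon)$, then $J$ contains at most $k_l$ variables of some factor $l$. By Lemma 5, the point equal to $\hat x^l$ in that factor and to $0$ in the others lies in $P_J(K)$. It does not lie in $\operatorname{conv}(K^\circ_\varepsilon)$, as its projection onto factor $l$ shows. ∎

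### 3.4 Comments on the bounds

For one LMI of order $m$ and $\varepsilon\le\varepsilon_*$, Theorems 1 and 2 show that the worst-case number of steps is $\Theta(m/\varepsilon^2)$ when $\varepsilon\ge m^{-1/2}$, and $\Theta(m^{3/2}/\varepsilon)$ when $\varepsilon\le m^{-1/2}$. For several LMIs these numbers add, with no logarithmic factor.

Theorem 1 improves on $p$ steps when many binary variables share constraints of modest total order. Some tolerance is necessary, since the lower bound grows without limit as $\varepsilon\to0$. We have not optimized the constants, and they are too large for computational use. The set $J$ is found by semidefinite programming, but our proof only establishes that the rounding in (12) exists.

The lower bound for the Lasserre hierarchy is proved only for a common order and a common tolerance. We do not know whether that hierarchy can improve on the sum (3) when these differ widely from block to block.
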